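# The Worst-Case Delay Margin of Coupled Harmonic Oscillators with Stochastic Perturbation over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ velocity-coupled harmonic oscillators of frequency $\sqrt k$ that follow a globally reachable leader over a weighted directed graph. The couplings have a common delay, and each oscillator's incoming weights are perturbed by its own Itô white noise. Let $d$ bound the weighted in-degrees. Let $\nu$ bound, at each oscillator, the sum over incoming arcs of squared noise intensity divided by weight. For fixed $k$, $d$ and $\nu<1$, we prove that the infimum of the delays at which some such network fails to synchronize almost surely is $(1+o(1))\pi/(n\sqrt k)$ as $n\to\infty$. To leading order, noise therefore does not reduce the worst-case delay margin. The threshold $1$ cannot be raised: for $1<\nu<2$ we construct a network of $O(1/(\nu-1))$ oscillators that diverges almost surely without delay.

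## 1. Introduction

Coupled harmonic oscillators are a basic model of units that agree on a periodic motion through local interaction. Ren [1] showed that, with ideal velocity coupling, the oscillators follow a leader on every directed graph in which the leader is globally reachable. Shang [2] added a communication delay and white-noise perturbations of the weights. He proved almost sure synchronization when both are small compared with quantities computed from a Lyapunov matrix of the network. This leaves open how much delay and noise can be allowed when little more than reachability is known.

Related questions have been studied for consensus protocols. Conditions on multiplicative noise without delay are given in [3, 4]. For first-order agents on undirected graphs, Zong, Li and Zhang [5] obtained an explicit condition in which a delay term and a noise term must sum to less than one. For directed harmonic oscillators with sampled data and no noise, exact conditions in terms of Laplacian eigenvalues appear in [6]. Long directed rings are known to destabilize second-order consensus [7].

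Without noise, the worst directed network can be identified from classical eigenvalue bounds [8, 9]. With noise, eigenvalues no longer suffice, because the noise couples the modes and the Laplacian may be far from normal. Moreover, the noise gain of the critical mode tends to infinity at the deterministic delay margin. One might therefore expect a fixed amount of noise to use up a fixed fraction of the margin.

The objective of this paper is to show that, in the worst case over large networks, it does not. Let $\tau^*(n,d,\nu)$ be the worst-case margin for $n$ followers, in-degrees at most $d$ and noise level at most $\nu$, as defined in Section 2. For fixed $k$, $d$ and $\nu$ we prove

$$
\lim_{n\to\infty}n\sqrt k\,\tau^*(n,d,\nu)=\begin{cases}\pi,&0\le\nu<1,\\ 0,&\nu>1,\end{cases}
$$

and in the second case $\tau^*=0$ for all large $n$. The first case rests on two facts: any network has only a few narrow bands of nearly critical resonance, and an impulse at a single vertex puts little energy into any narrow band. We also give an explicit sufficient condition for every $n$, in terms of $d$, $\nu$ and the longest directed cycle.

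Section 2 describes the model. Section 3 proves the sufficient conditions, and Section 4 constructs the networks that match them. Section 5 evaluates the bounds on examples, and Section 6 concludes.

## 2. Problem formulation

We write $\mathrm i$ for the imaginary unit, $e_j$ for the coordinate vectors and $\operatorname{spr}$ for the spectral radius. Matrix norms are operator norms.

The followers are $1,\dots,n$ and the leader is $0$. A weight $a_{ij}>0$, with $j\ne i$, means that there is an arc from $j$ to $i$. The arc carries a noise intensity $\sigma_{ij}\ge0$. If there is no arc, then $a_{ij}=\sigma_{ij}=0$. The leader is *globally reachable* if there is a directed path from it to every follower.

Fix $k>0$. The model of [2] is $\ddot x_0+kx_0=0$ together with the Itô equations

$$
\mathrm d\dot x_i(t)=-kx_i(t)\,\mathrm dt-\sum_{j=0}^n\big(\dot x_i(t-\tau)-\dot x_j(t-\tau)\big)\big(a_{ij}\,\mathrm dt+\sigma_{ij}\,\mathrm dw_i(t)\big),
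$$

where $w_1,\dots,w_n$ are independent standard Brownian motions. With the convention $u_0=0$, define $n\times n$ matrices $M$ and $S$ by

$$
(Mu)_i=\sum_{j=0}^na_{ij}(u_i-u_j),\qquad (Su)_i=\sum_{j=0}^n\sigma_{ij}(u_i-u_j).
$$

The error $X=(r,v)$, where $r_i=x_i-x_0$ and $v_i=\dot x_i-\dot x_0$, satisfies

$$
\mathrm dr=v\,\mathrm dt,\qquad \mathrm dv=-\big[kr(t)+Mv(t-\tau)\big]\mathrm dt-\sum_ie_i\,(Sv(t-\tau))_i\,\mathrm dw_i. \tag{1}
$$

The network *synchronizes* if $X(t)\to0$ almost surely for every continuous initial function on $[-\tau,0]$. It *synchronizes exponentially* if the convergence is exponential both almost surely and in mean square.

For $d>0$ and $\nu\ge0$, let $\mathcal C(n,d,\nu)$ be the class of networks with $n$ followers, a globally reachable leader, and

$$
\sum_{j=0}^na_{ij}\le d,\qquad \sum_{j:\,a_{ij}>0}\frac{\sigma_{ij}^2}{a_{ij}}\le\nu\qquad(i=1,\dots,n). \tag{2}
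$$

The *worst-case delay margin* is

$$
\tau^*(n,d,\nu)=\inf\{\tau\ge0:\ \text{some network in }\mathcal C(n,d,\nu)\text{ does not synchronize with delay }\tau\}.
$$

We assume $n\ge2$ throughout. For $\ell\ge2$ put

$$
\kappa_\ell=\frac1{\sin(\pi/\ell)},\qquad \Lambda_\ell=d+\sqrt{d^2+k\kappa_\ell^2},\qquad \tau_n=\frac{\pi\kappa_n}{n\Lambda_n}.
$$

**Remark 1.** *We allow intensities to vanish on arcs. For $\nu>0$, all results remain true if they are required to be positive, as in [2].*

## 3. Convergence analysis

Let $\Delta(s)=(s^2+k)I+se^{-s\tau}M$. If $\det\Delta$ has no zero with $\operatorname{Re}s\ge0$, then the fundamental solution of the noiseless equation (1) decays exponentially [10]. Its velocity-to-velocity block $G(t)$ has Laplace transform $s\Delta(s)^{-1}$.

We begin with a version of the loop-gain criterion for multiplicative noise; see Filo and Bamieh [11].

**Lemma 1.** *Suppose that $\det\Delta(s)\ne0$ for $\operatorname{Re}s\ge0$, and let $K_{ij}=\int_0^\infty (SG(t))_{ij}^2\,\mathrm dt$. If $\operatorname{spr}K<1$, then the network synchronizes exponentially.*

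**Proof.** Put $q_i(t)=\mathbb E(Sv(t))_i^2$ and $\Gamma_{ij}(t)=(SG(t))_{ij}^2$. Variation of constants and the Itô isometry give

$$
q(t)=\bar q(t)+\int_0^t\Gamma(t-s)\,q(s-\tau)\,\mathrm ds,
$$

where $\bar q$ decays exponentially. For small $\gamma>0$, the matrix $K_\gamma=\int_0^\infty e^{\gamma(t+\tau)}\Gamma(t)\,\mathrm dt$ has spectral radius below one.

The componentwise supremum $m(t)=\sup_{-\tau\le s\le t}e^{\gamma s}q(s)$ is finite and satisfies $m\le c+K_\gamma m$ for a constant vector $c$. Hence $m\le(I-K_\gamma)^{-1}c$, and $q$ decays exponentially. By variation of constants so does $\mathbb E\|X(t)\|^2$, and by Doob's inequality so does $\mathbb E\sup_{[t,t+1]}\|X\|^2$. The Borel–Cantelli lemma completes the proof. $\Box$

Order the followers by strongly connected components. Then $M$, $S$, $\Delta$, $G$ and $K$ are block triangular, so it suffices to check the hypotheses of Lemma 1 on each diagonal block. **For the rest of this section we fix one component**, and the same letters denote its blocks.

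Let $b_i$ be the total weight of the arcs entering $i$ from outside the component. Some $b_i$ is positive. By strong connectivity there are $p_i>0$ with $\sum_jp_ia_{ij}=\sum_jp_ja_{ji}$, where the sums run over the component. Until the end of the proof of Theorem 1, norms and adjoints refer to the inner product $\langle u,v\rangle=\sum_i p_i\bar u_iv_i$.

Let $U=(M+M^*)/2$. Then

$$
\mathcal D(u):=\langle u,Uu\rangle=\frac12\sum_{i,j}p_ia_{ij}|u_i-u_j|^2+\sum_ip_ib_i|u_i|^2,
$$

so $U$ is positive definite. The Cauchy–Schwarz inequality in each row, together with (2), gives

$$
\|Mu\|^2\le2d\,\mathcal D(u),\qquad \|Su\|^2\le2\nu\,\mathcal D(u). \tag{3}
$$

Write $U^{-1/2}MU^{-1/2}=I+\mathrm iJ$, with $J$ self-adjoint. Let $\ell\ge2$ be an upper bound on the lengths of the simple directed cycles. The choice $\ell=n$ is always allowed, and $\kappa_n\le n$.

The next lemma is essentially known. Part (a) is the numerical-range form of the bounds in [8, 9]. Part (b) adapts a trace bound of Cohen et al. [12] to the presence of a leader.

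**Lemma 2.** *(a) $\|I+\mathrm iJ\|\le\kappa_\ell$. (b) $\operatorname{tr}J^2\le n^2$.*

**Proof.** The weights $p_ia_{ij}$ form a circulation, so they decompose into simple cycles $C$ with weights $\omega_C>0$. Thus

$$
\langle u,Mv\rangle=\sum_C\omega_C\,\bar u^TL_Cv+\sum_ip_ib_i\bar u_iv_i,
$$

where $L_C$ is the Laplacian of $C$ with unit weights.

(a) In the Euclidean inner product $L_C$ is normal. Its eigenvalues $\lambda=1-e^{2\pi\mathrm ij/|C|}$ satisfy $|\lambda|\le\kappa_\ell\operatorname{Re}\lambda$. Hence $|\langle u,Mu\rangle|\le\kappa_\ell\mathcal D(u)$. Since $I+\mathrm iJ$ is normal, (a) follows.

(b) The term $\bar u^TL_Cv$ does not change when we subtract from $v$ its mean on $C$. Apply Cauchy–Schwarz and maximize over $\mathcal D(u)=1$ to get

$$
\|U^{-1/2}Mv\|^2\le\sum_C\frac{2\omega_C}{|C|}\sum_{\{i,j\}\subset C}|v_i-v_j|^2+\sum_ip_ib_i|v_i|^2 .
$$

Sum this over a $\mathcal D$-orthonormal basis of vectors $v$. The left side becomes $\operatorname{tr}(I+J^2)$. The quantity $\sum_v|v_i-v_j|^2$ is the effective resistance between $i$ and $j$ in the grounded electrical network with energy $\mathcal D$.

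Effective resistance is a metric [13]. For $i,j\in C$ it is therefore at most half the sum of the effective resistances of the arcs of $C$. So the right side is at most $n\sum_v\mathcal D(v)\le n^2$. $\Box$

For real $y$ define

$$
R(y)=(\mathrm iy+M)^{-1},\qquad T(y)=U^{1/2}R(y)MU^{-1/2}.
$$

We have

$$
R+R^*=2R^*UR=2RUR^*,\qquad \|U^{1/2}RU^{1/2}\|\le1, \tag{4}
$$

the latter because $U^{1/2}RU^{1/2}$ is the inverse of $I+\mathrm i(J+yU^{-1})$.

**Lemma 3.** *For all real $y$, $\|T(y)\|\le\kappa_\ell$ and $|y|\,\|T(y)\|\le2d$.*

**Proof.** The first bound follows from $T=U^{1/2}RU^{1/2}(I+\mathrm iJ)$. For the second, let $g=(\mathrm iy+M)u$. Then $\operatorname{Im}\langle Mu,g\rangle=y\mathcal D(u)$, so (3) gives $|y|\mathcal D(u)^{1/2}\le\sqrt{2d}\,\|g\|$. Thus $|y|\,\|U^{1/2}R\|\le\sqrt{2d}$. Also $\|MU^{-1/2}\|\le\sqrt{2d}$ by (3). $\Box$

Fix a vertex $j$, and put $\mathbf e=e_j/\sqrt{p_j}$ and $f(y)=U^{1/2}R(y)\mathbf e$. The functions $\|f\|$ and $\|Tf\|$ are even. By Parseval's identity,

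$$
\frac2\pi\int_0^\infty\|f(y)\|^2\,\mathrm dy=\int_0^\infty2\mathcal D(e^{-tM}\mathbf e)\,\mathrm dt=\|\mathbf e\|^2=1. \tag{5}
$$

So $\mu(\mathrm dy)=\frac2\pi\|f(y)\|^2\mathrm dy$ is a probability measure on $(0,\infty)$.

The norm $\|T\|$ can be of order $n$. The next three lemmas show that $Tf$ is nevertheless of smaller order in $L^2$. The first uses the fact that $\mathbf e$ is supported on one vertex.

**Lemma 4.** *If $0<\eta\le y$, then $\mu([y-\eta,y+\eta])\le8\sqrt{\eta/y}$.*

**Proof.** Let $F(z)=[(z+M)^{-1}]_{jj}$. By (4), $\operatorname{Re}F(\mathrm iy)=\|f(y)\|^2$, and in particular $F(0)>0$. Let $M'$ be $M$ with row and column $j$ deleted. The Schur complement formula gives, for $\operatorname{Re}z\ge0$,

$$
\frac1{F(z)}=z+M_{jj}-\int_0^\infty e^{-zt}h(t)\,\mathrm dt,\qquad h(t)=\sum_{a,b\ne j}M_{ja}(e^{-tM'})_{ab}M_{bj}.
$$

The off-diagonal entries of $M$ are nonpositive, so $h\ge0$. Since $F(0)>0$, we have $\int h\le M_{jj}$.

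Put $z=\eta+\mathrm iy$ and $c=\sqrt{y/(2\pi\eta)}$. Then

$$
\operatorname{Im}\frac1{F(z)}+c\operatorname{Re}\frac1{F(z)}\ge y+\int_0^\infty\big[c-e^{-\eta t}(c\cos yt-\sin yt)\big]h(t)\,\mathrm dt .
$$

The bracket is nonnegative for $yt\le\pi$, because $\sin yt\ge0$ there. It is nonnegative for $yt\ge\pi$ as well, because then $e^{2\eta t}\ge1+c^{-2}$, while $c\cos yt-\sin yt\le\sqrt{1+c^2}$. Hence

$$
|F(z)|\le\frac{\sqrt{1+c^2}}{y}\le\frac2{\sqrt{\eta y}}.
$$

On the other hand, $F$ is bounded and analytic on the closed right half-plane. Poisson's formula gives

$$
\operatorname{Re}F(z)=\frac1\pi\int_{\mathbb R}\frac{\eta\,\|f(s)\|^2}{\eta^2+(y-s)^2}\,\mathrm ds\ge\frac{\mu([y-\eta,y+\eta])}{4\eta}.\qquad\Box
$$

Set $\epsilon=n^{-1/25}$ and $Q=\epsilon^3n=\epsilon^{-22}$, and define the resonant set

$$
\mathcal R=\{y>0:\ y\,\|U^{1/2}R(y)\|^2>Q\}.
$$

**Lemma 5.** *There is an absolute constant $C$ such that $\mu(\mathcal R)\le C\epsilon^2$.*

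**Proof.** Put $\delta=20\epsilon^{16}$ and $m=\lfloor4\epsilon^{-6}\rfloor+1\le5\epsilon^{-6}$, so that $2m/\delta\le Q/2$. We may assume $\delta\le1/4$, since otherwise $\epsilon$ is bounded below by an absolute constant.

Call $y$ and $y'$ *separated* if $|y-y'|\ge\delta(y+y')$. Suppose that $y_1,\dots,y_m\in\mathcal R$ are pairwise separated. By (4), $\|RU^{1/2}\|=\|U^{1/2}R\|$. So there are unit vectors $g_a$ such that $u_a=R(y_a)U^{1/2}g_a$ satisfies $y_a\|u_a\|^2>Q$. The vectors $h_a=U^{1/2}u_a$ have norm at most one.

Consider the Hermitian matrix $Y_{ab}=\langle h_a,Jh_b\rangle$. Pairing $(\mathrm iy_b+M)u_b=U^{1/2}g_b$ with $u_a$ gives

$$
|y_b\langle u_a,u_b\rangle+Y_{ab}|=|\langle h_a,g_b-h_b\rangle|\le2 .
$$

Exchanging $a$ and $b$ and conjugating gives the same bound with $y_a$ in place of $y_b$. It follows that

$$
Y_{aa}\le2-Q,\qquad |Y_{ab}|\le\frac{2(y_a+y_b)}{|y_a-y_b|}\le\frac2\delta\quad(a\ne b).
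$$

By Gershgorin's theorem, all eigenvalues of $Y$ are at most $-Q/2$. In particular the $h_a$ are linearly independent. Let $J'$ be the compression of $J$ to their span. Hadamard's inequality, the arithmetic–geometric mean inequality and Lemma 2(b) give

$$
(Q/2)^m\le|\det Y|=\det\big(\langle h_a,h_b\rangle\big)\,|\det J'|\le(n^2/m)^{m/2}.
$$

Thus $m\le4\epsilon^{-6}$, a contradiction.

A maximal separated subset $\{y_a\}$ of $\mathcal R$ therefore has at most $4\epsilon^{-6}$ points, and the intervals $|y-y_a|\le4\delta y_a$ cover $\mathcal R$. By Lemma 4,

$$
\mu(\mathcal R)\le4\epsilon^{-6}\cdot16\sqrt\delta=64\sqrt{20}\,\epsilon^2.\qquad\Box
$$

**Lemma 6.** *There is an absolute constant $C$ such that $\int_0^\infty\|T(y)f(y)\|^2\,\mathrm dy\le C\epsilon^2n^2$.*

**Proof.** Since $\|T\|\le n$, Lemma 5 bounds the integral over $\mathcal R$.

Let $P_y$ be the spectral projection of $U$ for the interval $[0,\epsilon y/n]$. We have $T=I-\mathrm iyU^{1/2}RU^{-1/2}$. So for $y\notin\mathcal R$,

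$$
\|T(I-P_y)f\|\le\Big(1+y\sqrt{Q/y}\,\sqrt{n/(\epsilon y)}\Big)\|f\|=(1+\epsilon n)\|f\|\le2\epsilon n\|f\|.
$$

Next, apply $P_yU^{1/2}$ to $(\mathrm iy+M)R\mathbf e=\mathbf e$. This gives $\mathrm iyP_yf=P_yU^{1/2}\mathbf e-P_yU(I+\mathrm iJ)f$, and hence

$$
\|TP_yf\|\le n\|P_yf\|\le\frac ny\|P_yU^{1/2}\mathbf e\|+\epsilon n\|f\|.
$$

Let $\mathbf e_\lambda$ be the component of $\mathbf e$ in the $\lambda$-eigenspace of $U$. Then

$$
\int_0^\infty\frac{\|P_yU^{1/2}\mathbf e\|^2}{y^2}\,\mathrm dy=\sum_\lambda\lambda\|\mathbf e_\lambda\|^2\int_{n\lambda/\epsilon}^\infty\frac{\mathrm dy}{y^2}=\frac\epsilon n\le\epsilon^2.
$$

These estimates and (5) prove the lemma. $\Box$

We can now state the sufficient conditions.

**Theorem 1.** *There is an absolute constant $C_0$ such that a network in $\mathcal C(n,d,\nu)$ synchronizes exponentially in each of the following cases.*

*(i) It has no simple directed cycle longer than $\ell$, where $\ell\ge2$, and*

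$$
\sqrt\nu+\tau\Lambda_\ell<1. \tag{6}
$$

*(ii) $\tau\Lambda_n<1$ and*

$$
\sqrt\nu\left(1+\frac{C_0\,n^{-1/25}}{1-\tau\Lambda_n}\right)+2d\tau<1. \tag{7}
$$

**Proof.** In case (ii) take $\ell=n$. In both cases $\theta:=\tau\Lambda_\ell<1$.

For $\xi>0$ put $y=\xi-k/\xi$ and $\beta=e^{-\mathrm i\xi\tau}-1$. Since $\xi=y/2+\sqrt{y^2/4+k}$, Lemma 3 gives $\xi\|T(y)\|\le\Lambda_\ell$. Hence $\|\beta T(y)\|\le\theta$, and

$$
\Delta(\mathrm i\xi)=\mathrm i\xi\,(\mathrm iy+M)\,U^{-1/2}(I+\beta T)\,U^{1/2} \tag{8}
$$

is invertible. So are $\Delta(-\mathrm i\xi)$ and $\Delta(0)=kI$, and the same holds for every smaller delay.

At zero delay, $\det\Delta$ has no zero in the closed right half-plane, because the eigenvalues of $M$ have positive real parts. Zeros in that half-plane are bounded uniformly in the delay, and we have just seen that none can cross the imaginary axis. By Rouché's theorem there are none at delay $\tau$.

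It remains to bound $\operatorname{spr}K\le\max_j\sum_ip_iK_{ij}/p_j$. By Parseval's identity, (3) and (8),

$$
\sum_i\frac{p_iK_{ij}}{p_j}=\int_0^\infty\|SG(t)\mathbf e\|^2\,\mathrm dt\le\frac{2\nu}\pi\int_0^\infty\|(I+\beta T(y))^{-1}f(y)\|^2\,\mathrm d\xi. \tag{9}
$$

Since $\xi'(y)+\xi'(-y)=1$, every even function $\phi\ge0$ satisfies $\int_0^\infty\phi(y(\xi))\,\mathrm d\xi=\int_0^\infty\phi(y)\,\mathrm dy$. By (5), the right side of (9) is therefore at most $\nu/(1-\theta)^2$. With Lemma 1, this proves (i).

For (ii), note that $\xi\le\sqrt k+|y|$. So we can write $\beta=\beta_1+\beta_2$ with $|\beta_1|\le\tau\sqrt k\le\pi/n$ and $|\beta_2|\le\tau|y|$. By Lemma 3, $\|\beta_2T\|\le2d\tau<1$. The identity

$$
(I+\beta T)^{-1}=(I+\beta_2T)^{-1}\big[I-\beta_1(I+\beta T)^{-1}T\big]
$$

gives

$$
\|(I+\beta T)^{-1}f\|\le\frac1{1-2d\tau}\left(\|f\|+\frac{\pi\|Tf\|}{n(1-\theta)}\right).
$$

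Insert this in (9), and use Minkowski's inequality, (5) and Lemma 6. We obtain

$$
\sqrt{\operatorname{spr}K}\le\frac{\sqrt\nu}{1-2d\tau}\left(1+\frac{C_0\epsilon}{1-\theta}\right)<1,
$$

and Lemma 1 applies. $\Box$

**Remark 2.** *Condition (6) does not involve $n$ or any lower bound on the weights. If the weights between followers are symmetric, then $J=0$ and the proof works with $\ell=2$.*

## 4. Divergence analysis

In this section norms are Euclidean, and $\|W\|_2=(\mathbb E|W|^2)^{1/2}$ for a random variable $W$. We need the following small-ball inequality.

**Lemma 7.** (Carbery and Wright [14]) *There is an absolute constant $C$ such that every nonzero complex polynomial $W$ of degree at most $D$ in independent standard Gaussian variables satisfies $\mathbb P(|W|\le x\|W\|_2)\le CDx^{1/D}$ for all $x>0$.*

By $L^2$ approximation, the inequality extends to the sum of the Wiener chaoses of order at most $D$.

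For $0<b<d$, the *$b$-ring* is the directed cycle on the $n$ followers with weights $d-b$, together with an arc of weight $b$ from the leader to each follower. Noise can stabilize an unstable system, so deterministic instability of this ring does not by itself settle the noisy case.

**Theorem 2.** *For every $\tau>\tau_n$ sufficiently close to $\tau_n$, there is $b\in(0,d)$ with the following property. For all sufficiently small intensities, equation (1) on the $b$-ring has a solution that is almost surely unbounded. Consequently $\tau^*(n,d,\nu)\le\tau_n$ for all $\nu\ge0$.*

**Proof.** The matrix $M$ has the eigenvalue $\lambda=d-(d-b)e^{2\pi\mathrm i/n}$, with a left eigenvector $\psi$ such that all $|\psi_i|=1$. Consider the equation

$$
s+k/s+\lambda e^{-s\tau}=0. \tag{10}
$$

At $b=0$ we have $\lambda=-\mathrm iye^{\mathrm i\pi/n}$ with $y=2d/\kappa_n$. The number $\xi=\Lambda_n/\kappa_n$ satisfies $\xi-k/\xi=y$ and $\xi\tau_n=\pi/n$. So $s=\mathrm i\xi$ solves (10) at $\tau=\tau_n$. This root is simple, and

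$$
\frac{\mathrm ds}{\mathrm d\tau}=\frac{\xi y}{1+k/\xi^2+\mathrm i\tau_ny}
$$

has positive real part. Hence, for $\tau$ slightly above $\tau_n$ and then $b>0$ small, (10) has a root $s$ with $\operatorname{Re}s>0$.

Put $g(t)=Sv(t-\tau)$ and

$$
\zeta(t)=\psi^T\big(sv(t)-kr(t)\big)-s\lambda\int_{t-\tau}^te^{s(t-\tau-u)}\psi^Tv(u)\,\mathrm du .
$$

By (1) and (10), $\mathrm d\zeta=s\zeta\,\mathrm dt-s\sum_i\psi_ig_i\,\mathrm dw_i$.

Take any initial function with $\zeta(0)\ne0$, and fix $t_0>0$. Write

$$
W=e^{-st_0}\zeta(t_0)=\zeta(0)+W_1+W_2,
$$

where $W_1$ and $W_2$ are the stochastic integrals coming from $\mathbb Eg$ and from $g-\mathbb Eg$. The three terms are orthogonal, and $W_1$ is a centered Gaussian variable.

Below, $C'$ denotes constants that may depend on $t_0$, but not on $S$ or the initial function. Variation of constants gives

$$
\mathbb E\int_0^{t_0}\|g-\mathbb Eg\|^2\,\mathrm dt\le C'\|S\|^2\,\mathbb E\int_0^{t_0}\|g\|^2\,\mathrm dt .
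$$

Since all $|\psi_i|=1$, it follows that $\|W_2\|_2\le C'\|S\|\,\|W_1\|_2$ for small $\|S\|$.

Let $N=\max(|\zeta(0)|,\|W_1\|_2)$, so that $N\le\|W\|_2$. We have $\mathbb P(|\zeta(0)+W_1|\le2xN)\le C_1x$ for an absolute constant $C_1$. To see this, project onto the direction of $\zeta(0)$ if $N=|\zeta(0)|$, and onto the direction of largest variance of $W_1$ otherwise, and bound the resulting Gaussian density.

By the method of steps, $W$ lies in the sum of the chaoses of order at most $D=\lceil t_0/\tau\rceil$. Chebyshev's inequality and Lemma 7 now give

$$
\mathbb P\big(|W|\le x|\zeta(0)|\big)\le\min\big\{C_1x+C'\|S\|^2x^{-2},\ CDx^{1/D}\big\}.
$$

Integrate against $\mathrm dx/x$ on $(0,1)$ and use dominated convergence as $\|S\|\to0$. For small $\|S\|$, the variable $\log^+(|\zeta(0)|/|W|)$ then has mean at most $C_1+1$. By the second bound in the minimum it also has a bounded second moment. Both bounds are uniform in the initial function.

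Choose $t_0=(C_1+2)/\operatorname{Re}s$, and apply these bounds conditionally at the times $lt_0$. The strong law for martingale differences gives $\liminf_l l^{-1}\log|\zeta(lt_0)|\ge1$ almost surely. Hence $X$ is unbounded. $\Box$

The second construction uses a chain of oscillators as a mean-square amplifier. Three weakly coupled oscillators average its output over long times, which turns mean-square gain into almost sure growth.

**Theorem 3.** *Let $1<\nu<2$ and $n\ge7+13/\log\nu$. There is a network in $\mathcal C(n,d,\nu)$ for which, with $\tau=0$, the error grows exponentially with probability one from every initial state outside a proper linear subspace.*

**Proof.** Put $m=\lceil13/\log\nu\rceil$ and $a=d/2$. We use $m+6$ followers, and any others are attached only to the leader. There are three *slow* vertices $s_1,s_2,s_3$, three *converters* $c_1,c_2,c_3$, and a *chain* $1,\dots,m$. The arcs are as follows, for $j=1,2,3$ and $2\le i\le m$.

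| arc | weight | intensity |
|---|---|---|
| $0\to c_j$ | $a$ | $\frac35\sqrt a$ |
| $s_j\to c_j$ | $a$ | $\frac45\sqrt a$ |
| $c_j\to1$ | $\alpha_1/3$ | $\sqrt{\nu\alpha_1}/3$ |
| $i-1\to i$ | $\alpha_i$ | $\sqrt{\nu\alpha_i}$ |
| $m\to s_j$ | $\delta$ | $\sqrt\delta$ |

For any $\alpha_i,\delta\in(0,d]$, the leader is globally reachable and (2) holds. Let $z_1,\dots,z_m$ be the velocity errors of the chain, and let $z_0=\frac13\sum_jv_{c_j}$. Put

$$
V=\sum_j(kr_{s_j}^2+v_{s_j}^2),\qquad g_j=\frac{\sqrt a}5\,(7v_{c_j}-4v_{s_j}).
$$

Thus $g_j$ is the noise coefficient of $c_j$, up to sign. In Steps 1 and 2 we set $\delta=0$, so that $V$ is constant in time.

*Step 1: the chain amplifies.* Let $h_\alpha$ have Laplace transform $s/(s^2+\alpha s+k)$. Then $\int_0^\infty h_\alpha^2=1/(2\alpha)$. Write $[z]^2=\int_0^\infty\mathbb Ez^2\,\mathrm dt$.

In this step only, switch off the converter noises, and start with unit velocity at one converter and all other coordinates zero. Then $z_0=h_{2a}/3$ and $[z_0]^2=1/(36a)$. For $i\ge1$ we have $z_i=\hat z+\tilde z$, where

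$$
\hat z=\alpha_i\,h_{\alpha_i}*z_{i-1},\qquad \tilde z(t)=\sqrt{\nu\alpha_i}\int_0^th_{\alpha_i}(t-u)\,(z_{i-1}-z_i)(u)\,\mathrm dw_i(u).
$$

Since $w_i$ is independent of $z_{i-1}$, the process $\tilde z$ is orthogonal to $z_{i-1}$ and to $\hat z$. The Itô isometry gives

$$
[\tilde z]^2=\frac\nu2\big([z_{i-1}-\hat z]^2+[\tilde z]^2\big).
$$

On a finite horizon the same relation holds with $\le$. As $\nu<2$, this shows that $[\tilde z]$ is finite whenever $[z_{i-1}]$ is. Therefore

$$
[z_i]^2=[\hat z]^2+\frac\nu{2-\nu}[z_{i-1}-\hat z]^2.
$$

The Fourier transform of $\alpha h_\alpha$ is bounded by one and tends to zero almost everywhere as $\alpha\to0$. So $[\hat z]\to0$ as $\alpha_i\to0$. Since $\nu/(2-\nu)>\nu$, we can choose $\alpha_1,\dots,\alpha_m$ in turn so that $[z_i]^2\ge\nu[z_{i-1}]^2$. The function $\Gamma(t)=\mathbb Ez_m(t)^2$ of this experiment then satisfies

$$
\int_0^\infty\Gamma(t)\,\mathrm dt\ge\frac{\nu^m}{36a}\ge\frac{e^{13}}{36a}. \tag{11}
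$$

*Step 2: the output is large from every state.* Restore the converter noises. We claim that for some $t_1>0$,

$$
\frac1{t_1}\int_0^{t_1}\mathbb E_xz_m(t)^2\,\mathrm dt>24\,V(x)\qquad\text{for every initial state }x\ne0. \tag{12}
$$

In the linear equation for $\mathbb EXX^T$, regard the converter noises as forcing terms. The unforced evolution preserves positive semidefiniteness, so Duhamel's formula gives

$$
\mathbb E_xz_m(t)^2\ge\int_0^t\Gamma(t-u)\sum_j\mathbb E_xg_j(u)^2\,\mathrm du. \tag{13}
$$

The mean of $v_{c_j}$ equals $v_{s_j}/2$ plus a transient. Hence $\mathbb E_xg_j=-\sqrt a\,v_{s_j}/10+\chi_j$, where $\chi_j$ solves $\ddot\chi+2a\dot\chi+k\chi=0$. On this two-dimensional solution space, $\|\chi\|_{L^1(0,\infty)}\le C\|\chi\|_{L^2(0,1)}$. Here and below, $C$ denotes constants depending only on $a$ and $k$.

Expand the square and absorb the cross term using $|v_{s_j}|\le\sqrt V$. For $t\ge1$ this gives

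$$
\sum_j\int_0^t\mathbb E_xg_j^2\ge\sum_j\int_0^t(\mathbb E_xg_j)^2\ge\frac a{100}\sum_j\int_0^tv_{s_j}^2-CV\ge\Big(\frac{at}{200}-C\Big)V .
$$

By (13), for $t_1\ge t_0+1$,

$$
\int_0^{t_1}\mathbb E_xz_m^2\,\mathrm dt\ge\Big(\int_0^{t_0}\Gamma\Big)\Big(\frac{a(t_1-t_0)}{200}-C\Big)V .
$$

Since $e^{13}/7200>24$, (11) shows that (12) holds whenever $V(x)>0$, provided $t_0$ and then $t_1$ are large.

Now suppose that $V(x)=0$ and the left side of (12) vanishes. Then $z_m\equiv0$ on $[0,t_1]$ almost surely. Taking quadratic variations gives in turn $z_{m-1}\equiv0,\dots,z_0\equiv0$, and then $g_j\equiv0$. So all velocities vanish identically, and (1) forces $r=0$. Thus $x=0$, which proves (12).

*Step 3: closing the loop.* For $\eta>0$ let $\phi_\eta(X)=z_m^2/(V+\eta\|X\|^2)$. Away from the origin this function is bounded, continuous and homogeneous of degree zero. Nonzero solutions of a linear Itô equation never reach the origin.

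At $\delta=0$, by (12) and monotone convergence, the quantity

$$
\frac1{t_1}\int_0^{t_1}\mathbb E_x\phi_\eta(X(t))\,\mathrm dt \tag{14}
$$

increases, as $\eta\downarrow0$, to a limit greater than $24$ (possibly infinite) at every point $x$ of the unit sphere. For fixed $\eta$, (14) is continuous in $(x,\delta)$. By compactness we can fix first $\eta>0$ and then $\delta>0$ so that (14) exceeds $24$ for all $x\ne0$.

Let $V(0)>0$, and put $A(t)=\int_0^tz_m^2/V\,\mathrm du$. Up to the first zero of $V$, Itô's formula gives

$$
\mathrm d\log V=\delta\left[\frac{\sum_j(z_m^2-v_{s_j}^2)}V-\frac{2\sum_jv_{s_j}^2(z_m-v_{s_j})^2}{V^2}\right]\mathrm dt+\mathrm dN,
$$

where $N$ is a continuous local martingale. Since $(z_m-v_{s_j})^2\le\frac54z_m^2+5V$, we obtain

$$
\log\frac{V(t)}{V(0)}\ge\delta\Big(\frac{A(t)}2-11t\Big)+N(t),\qquad\langle N\rangle(t)\le\delta\big(5A(t)+20t\big). \tag{15}
$$

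A continuous local martingale is a time-changed Brownian motion, so it cannot tend to $-\infty$. Hence $V$ never reaches zero.

The Markov property at the times $lt_1$ and the strong law for bounded martingale differences give

$$
\liminf_{t\to\infty}\frac{A(t)}t\ge\liminf_{t\to\infty}\frac1t\int_0^t\phi_\eta(X(u))\,\mathrm du\ge24\qquad\text{almost surely.}
$$

By (15), $N(t)=o(A(t))$. Therefore $\liminf_{t\to\infty} t^{-1}\log V(t)\ge\delta$ almost surely. $\Box$

Combining the two sections gives the main result.

**Theorem 4.** *Fix $k>0$, $d>0$ and $\nu\ge0$. If $\nu<1$, then*

$$
\tau^*(n,d,\nu)=\frac{\pi}{n\sqrt k}\big(1+O(n^{-1/25})\big)\qquad(n\to\infty).
$$

*If $\nu>1$, then $\tau^*(n,d,\nu)=0$ for all sufficiently large $n$.*

**Proof.** Let $\nu<1$, and choose $C$ with $\sqrt\nu\,(1+C_0/C)<1$. Since $2d/\Lambda_n\to0$, condition (7) holds for all $\tau\le(1-Cn^{-1/25})/\Lambda_n$ once $n$ is large. Theorems 1 and 2 give

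$$
\frac{1-Cn^{-1/25}}{\Lambda_n}\le\tau^*(n,d,\nu)\le\tau_n .
$$

Both $1/\Lambda_n$ and $\tau_n$ equal $\frac{\pi}{n\sqrt k}(1+O(1/n))$. The case $\nu>1$ follows from Theorem 3, because the classes increase with $\nu$. $\Box$

**Remark 3.** *Theorem 4 concerns the worst network in the class. It does not say that noise leaves the margin of each individual network unchanged. The construction for $\nu>1$ uses weights of very different sizes.*

**Remark 4.** *The criterion in [2, Theorem 1] implies $\|S\|^2<\lambda_{\min}(Q)/\|P\|$ for a Lyapunov pair $P,Q$ of the undelayed drift matrix. This ratio is at most $2|\operatorname{Re}s|$ for every eigenvalue $s$ of that matrix. On the $b$-ring with $b<2\sqrt k$, the roots of $s^2+bs+k$ are such eigenvalues, so the criterion requires $\|S\|^2<b$. Letting $b\to0$ shows that, for any $\nu>0$, it cannot cover $\mathcal C(n,d,\nu)$ even at $\tau=0$.*

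## 5. Numerical examples

The numbers in this section are evaluations of the formulas above.

First, the example in [2] has four followers, unit weights and intensities $0.1$. Synchronization is certified there at $\tau=0.002$ for $k=0.6$, and at $\tau=0.001$ for $k=2$. Every network of this description with a globally reachable leader lies in $\mathcal C(4,4,0.04)$, and (6) becomes

$$
\tau<\frac{0.8}{4+\sqrt{16+2k}}.
$$

Whatever the topology, this certifies all $\tau\le0.098$ for $k=0.6$, and all $\tau\le0.094$ for $k=2$.

Second, take $k=d=1$ and $\nu=0.01$. Theorem 1(i) and Theorem 2 give $0.9/\Lambda_n\le\tau^*\le\tau_n$, with the following values.

| $n$ | lower bound | upper bound |
|---|---|---|
| 10 | 0.205 | 0.232 |
| 100 | 0.0273 | 0.0305 |
| 1000 | 0.00281 | 0.00314 |

By Theorem 4, the upper bound is asymptotically exact. It remains so when $\nu=0.01$ is replaced by $\nu=0.99$.

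## 6. Conclusion

For directed networks with bounded weighted in-degree and a globally reachable leader, the worst-case delay margin is asymptotic to $\pi/(n\sqrt k)$ at every fixed noise level $\nu<1$, and directed rings are asymptotically extremal. At every level $\nu>1$, some finite network diverges almost surely without delay. We have not determined the asymptotics of the margin at $\nu=1$, and we do not expect the exponent $1/25$ to be optimal. It also remains open whether $n$ can be replaced by the length of the longest cycle in Theorem 1(ii).
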